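# Density Ratios from Values at the Sample Points: the Minimax Rate Changes at Dimension Four

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a ratio $q/p$ from $n$ points drawn from an unknown density $p$, together with the values of $q$ at those points. This is the Type II setting of Que and Belkin. When $q$ and $q/p$ lie in the Sobolev space $W_2^2(\mathbb R^d)$, they gave the rate $n^{-1/(4+5d/6)}$ for the squared $L_{2,p}$ error.

We determine how far this can be improved. Under the same assumptions, and up to logarithms, the minimax rate is $n^{-4/(d+4)}$ for $d\le4$ and $n^{-2/d}$ for $d\ge4$. If $q$ is known everywhere, the rate is $n^{-4/(d+4)}$ in every dimension. So above dimension four, exact values of $q$ on the sample are polynomially less useful than the function itself.

The lower bound hides part of $q$ between the sample points and forges the statistics that would reveal it. The upper bound is attained by a multiscale version of the Fredholm equation. Both extend to known compact manifolds.

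## 1 Introduction

Suppose a sampler with unknown density $p$ produces points $x_1,\dots,x_n$, and a target function $q$ is recorded at each of them. To reweight the sample we need the ratio $r=q/p$. Que and Belkin [1] call this the Type II problem. Their estimator, FIRE, regularizes the approximate integral equation
$$\int k(x,y)\,r(y)\,p(y)\,dy\approx q(x),$$
where $k$ is a narrow kernel. They assume that $p$ is positive and bounded and that $q,r\in W_2^2$. They do not assume that $p$ is bounded below.

The values of $q$ carry no noise, so one might expect the best rate to be the classical $n^{-4/(d+4)}$. We show that this is false for $d\ge5$. The table gives the exponent $\gamma$ in the squared error $n^{-\gamma}$.

| | $d\le4$ | $d\ge5$ |
|---|---|---|
| Bound for FIRE [1, Corollary 4] | $6/(5d+24)$ | $6/(5d+24)$ |
| **Minimax, $q$ known on the sample** | $4/(d+4)$ | $2/d$ |
| Minimax, $q$ known everywhere | $4/(d+4)$ | $4/(d+4)$ |

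The main idea is as follows. Fill a cube with bumps of width $\ell$ and height $\mu\approx\ell^2$. In one scenario, $p=q$ on every bump. In the other, a random half of the bumps is deleted and $p$ is doubled on the rest. A single observation has the same law in both scenarios, although the ratios are $1$ and $1/2$. The only evidence comes from *collisions*, that is, bumps containing several sample points.

This evidence can be forged. On a fraction of about $\mu^2$ of the bumps, raise $p$ to order one and leave $q$ unchanged. The ratio acquires narrow holes, whose total squared Sobolev norm is about $\mu^2\ell^{-4}\approx1$. Suitably chosen heights make the collision counts of all orders nearly agree as long as $\ell\lesssim n^{-1/d}$. The squared error is then about $\mu\approx n^{-2/d}$.

The contributions of the paper are the following.

1. We prove the lower bound $n^{-2/d}(\log n)^{-2}$ for $d\ge5$. It holds even if $q$ is a probability density, $p$ is bounded in $W_2^2$, and $q/p\le2$.
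2. We construct an estimator that attains the minimax rate, up to logarithms, in every dimension. It allows rough $p$, signed $q$ and unbounded ratios.
3. We show that the change at dimension four disappears when $q$ is known everywhere.

## 2 Related work

Most work on density ratios assumes a sample from each density. Least-squares fitting was developed in [2], and rates under smoothness of the ratio appear in [3, 4, 5]. Recently Holzmann and Meister [6] obtained the classical minimax rate for Hölder ratios, with no smoothness of the individual densities, under a local lower bound on the denominator. These results do not cover Type II, where there is no sample from $q$.

Delyon and Portier [7] use the same observations as we do, to estimate $\int q$ when $p$ is smooth and bounded below on the support of $q$. Liu and Lee [8] construct weights for an unknown sampler from derivatives of $\log q$. We know of no earlier determination of the Type II rate under the assumptions of [1].

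Our proofs use several existing ideas. Collisions give optimal estimates of a finite sum under proportional sampling [9, 10], which is a discrete Type II problem with constant ratio. Our collision statistic is a projection estimator of $\int p^2$, as in Laurent [11]. Lemma 7 is an inequality of Birman–Solomyak type [12]. Moment matching through polynomial duality comes from [13], and its use with Poisson counts follows work on support size [14]. Aronow and Lopatto [15] use moment matching with an unknown design for variance estimation. What is specific to our construction is that the moments are matched by holes in the ratio, paid for in Sobolev norm.

## 3 Settings and Algorithms

### 3.1 Some preliminaries

Write $P$ for the law with density $p$, and $\|u\|_{2,p}^2=\int u^2p$. For a set $A$, let $\|u\|_A$ be the Lebesgue $L_2$ norm on $A$, and put
$$\|u\|_{W(A)}^2=\|u\|_A^2+\|\nabla u\|_A^2+\|\nabla^2u\|_A^2 .$$
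We omit $A$ when it is $\mathbb R^d$, so that $W=W_2^2(\mathbb R^d)$. The Lebesgue mean of $u$ on a cube $Q$ is $u_Q$. Throughout,
$$D=\max(d,4),\qquad\Lambda=\log n .$$

Let $\Pi_b$ be the orthogonal projection onto functions that are affine on each dyadic cube of side $b$. Its kernel $k_b(x,y)$ vanishes unless $x$ and $y$ lie in the same such cube, and $|k_b|\le(1+3d)b^{-d}$.

### 3.2 The algorithm

Split the sample into four parts $\mathbf z_1,\dots,\mathbf z_4$ of size $m=\lfloor n/4\rfloor$. Let $\ell=2^{-J}$ be the smallest dyadic number with $m^2\ell^{d+D}\ge\Lambda^4$, and put $\epsilon=\ell^2$. For large $n$,
$$1/n\le\epsilon\le C(\Lambda^2/n)^{4/(d+D)} .$$
Define bandwidths $b_j=2^{-j}\ell$ for $j\ge0$. For $0\le j\le i\le J$, define density levels, thresholds and cube sides by
$$\mu_i=4^{-i},\qquad\nu_{ij}=16^{\,j-i},\qquad c_{ij}=2^{\lceil j+4(i-j)/D\rceil}\ell .$$
The side $c_{ij}$ is nondecreasing in both indices.

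Integrating the Fredholm equation with kernel $k_{b_j}$ against $p$ over a dyadic cube $Q$ suggests that $G_j(Q)\,r_Q\approx S(Q)$, where
$$G_j(Q)=\|\Pi_{b_j}p\|_Q^2,\qquad S(Q)=\int_Qqp .$$
These quantities have the unbiased estimates
$$\hat G_j(Q)=\frac1{m^2}\sum_{x\in\mathbf z_3\cap Q}\ \sum_{y\in\mathbf z_4}k_{b_j}(x,y),\qquad\hat S(Q)=\frac1m\sum_{x\in\mathbf z_3\cap Q}q(x).$$
Let $\tilde G_j$ be the copy of $\hat G_j$ computed from $\mathbf z_1,\mathbf z_2$.

A dyadic cube $Q$ of side $c_{ij}$ is *$(i,j)$-active* if $\tilde G_j(Q)\ge\nu_{ij}|Q|$. Let $\mathcal A_{ij}$ consist of the $(i,j)$-active cubes not contained in any $(i,s)$-active cube with $j<s\le i$. Thus each level uses, at each location, the smallest bandwidth that produces enough collisions. The estimator is
$$\hat f=\arg\min_{\|f\|_W\le L}\ \sum_{i,j}\sum_{Q\in\mathcal A_{ij}}\frac{\mu_i|Q|}{\tilde G_j(Q)}\Big(\hat G_j(Q)_+\,f_Q^2-2\hat S(Q)f_Q\Big)+\epsilon\|f\|_W^2,\tag{1}$$
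where $L$ is the bound in the assumptions below. The objective is strictly convex. The sum is finite, because every active cube contains sample points.

## 4 Theoretical analysis: bounds and convergence rates

### 4.1 Assumptions

Let $\mathcal F(L)$ be the set of pairs $(p,q)$ such that $p$ is a probability density on $\mathbb R^d$ and
$$0<p\le L,\qquad|q|\le L,\qquad\|q\|_W\le L,\qquad\|q/p\|_W\le L .$$
These are the assumptions of [1, Section 4.1], with a common bound on the norms.

Let $\mathcal F_0(L)\subset\mathcal F(L)$ consist of the pairs for which, in addition, $q$ is a probability density, both functions are infinitely differentiable, $\|p\|_W\le L$, and $q/p\le2$.

A *Type II estimator* is any measurable function of $(x_a,q(x_a))_{a\le n}$, where the $x_a$ are i.i.d. from $p$.

### 4.2 Main Theorems

**Theorem 1.** There are $L_0,c_0>0$, depending only on $d$, such that the following hold for $L\ge L_0$ and all large $n$.

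(1) Every estimator $\hat f$, even one that knows $q$ everywhere, satisfies
$$\sup_{\mathcal F_0(L)}\mathbb E\|\hat f-r\|_{2,p}^2\ge c_0\,n^{-4/(d+4)} .$$

(2) If $d\ge5$, every Type II estimator satisfies
$$\sup_{\mathcal F_0(L)}\mathbb P\Big(\|\hat f-r\|_{2,p}^2\ge c_0\,\frac{n^{-2/d}}{(\log n)^2}\Big)\ge\frac13 .$$

**Theorem 2.** There are an absolute constant $A$ and a constant $C=C(d,L)$ such that, for large $n$, the estimator (1) satisfies
$$\sup_{\mathcal F(L)}\mathbb E\|\hat f-r\|_{2,p}^2\le C(\log n)^A\,n^{-4/(d+D)} .$$

**Proposition 3.** If $q$ is known everywhere, there is an estimator with risk at most $C(\log n/n)^{4/(d+4)}$ on $\mathcal F(L)$, in every dimension.

Theorem 1(2) and Theorem 2 are proved in Section 5. Theorem 1(1) and Proposition 3 use standard arguments, given in Appendix B.

**Remark 1.** The proof of Theorem 1(2) is unchanged if the estimator also receives all derivatives of $q$ at the sample points. The bound therefore applies to methods that use $\nabla\log q$ as well.

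**Remark 2.** We do not determine the exact power of the logarithm, or the best rate attainable by FIRE itself.

**Corollary 4.** For large $L$, the Type II minimax risk is $n^{-\min\{4/(d+4),\,2/d\}}$ up to logarithms. This holds on $\mathbb R^d$ and on every known compact smooth Riemannian $d$-manifold without boundary.

*Proof.* On $\mathbb R^d$, combine the two theorems. On a manifold, take finitely many relatively compact charts and a subordinate partition of unity. Consider one chart, with cutoff $\chi$ and volume density $\mathcal J$. Express the sample points inside it in coordinates, and replace the others by uniform points in a distant unit cube.

The new density $p'$ is bounded. The functions $r'=\chi r$ and $q'=\chi q\mathcal J$, extended by zero, are bounded in $W$. They satisfy $q'=r'p'$, and $q'$ is known on the new sample. The proof of Theorem 2 uses nothing else. Restrict each resulting estimate to its chart and add them.

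For the lower bounds, run the constructions below in one chart, with $\rho\equiv1$ and with the density bumps divided by $\mathcal J$. ∎

## 5 Proofs of Theorems

### 5.1 Proof of Theorem 1(2)

We construct two priors, show that the data cannot distinguish them, and show that an accurate estimator would. In this subsection only, put
$$\ell=1/\lceil(2n)^{1/d}\rceil,\qquad N=\ell^{-d},\qquad K=\lceil\log n\rceil,\qquad\mu=\ell^2/K^2 .$$

#### 5.1.1 The two priors

**Lemma 5.** There are nonnegative measures $\sigma_\pm$ on $[\mu,1]$, of equal mass $\theta\le2\ell^4$, such that the probability measures
$$\alpha=\frac{\delta_\mu+\sigma_+}{1+\theta},\qquad\beta=\frac{\frac12\delta_0+\frac12\delta_{2\mu}+\sigma_-}{1+\theta}$$
have the same moments up to order $K$.

*Proof.* Markov's inequality states that $\sup_{[0,1]}|F'|\le2K^2\sup_{[0,1]}|F|$ for polynomials $F$ of degree at most $K$. Since $K^2\mu\le1/4$, it gives $\sup_{[0,1]}|F|\le2\sup_{[\mu,1]}|F|$. Hence
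$$\big|\tfrac12F(0)+\tfrac12F(2\mu)-F(\mu)\big|\le\tfrac12\mu^2\sup_{[0,1]}|F''|\le4K^4\mu^2\sup_{[\mu,1]}|F| .$$
By the Hahn–Banach and Riesz theorems, the functional on the left is represented by a signed measure on $[\mu,1]$ of total variation at most $4\ell^4$. This measure annihilates constants. Take $\sigma_\pm$ to be its positive and negative parts. ∎

Fix three unit cubes $U_0,U_1,U_2$ with disjoint closures. Divide each of $U_0$ and $U_1$ into $N$ cells of side $\ell$. Fix also the following smooth functions.

- Functions $\varphi\ge0$ and $0\le\psi\le1$, compactly supported in the open unit cube, with $\int\varphi=1$ and $\psi=1$ on the support of $\varphi$. Their copies on a cube $I$, rescaled in space only, are $\varphi_I$ and $\psi_I$.
- A Schwartz function $0<\rho\le1$, equal to $1$ on the three cubes, with $\int\rho\le4$.
- For $v\in\{0,1\}$, a function $R_v$ with values in $[1/2,1]$. It equals $1/2$ on $U_{1-v}$, and equals $1$ on $U_v\cup U_2$ and outside a compact set.

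Under the prior $H_v$, draw independent heights $u_I$, from $\alpha$ for the cells of $U_v$ and from $\beta$ for the cells of $U_{1-v}$. Call a cell *exceptional* if its height comes from a component $\sigma_\pm$. Put
$$p_*=\varphi_{U_2}+\sum_Iu_I\varphi_I,\qquad q_*=\varphi_{U_2}+\mu\sum_{u_I>0}\varphi_I,$$
$$R=R_v+\sum_{I\text{ exceptional}}\Big(\frac\mu{u_I}-R_v\Big)\psi_I .$$
Then $\mu\le R\le1$ and $q_*=\rho Rp_*$. Define the positive probability densities
$$p=\frac{p_*+e^{-n}\rho/R}{Z_p},\qquad q=\frac{q_*+e^{-n}\rho^2}{Z_q},$$
where $Z_p,Z_q$ are normalizing constants. Their ratio is $r=(Z_p/Z_q)\rho R$.

Let $M$ be the number of exceptional cells. Its mean and variance are at most $4\ell^{4-d}$, and this bound tends to infinity because $d\ge5$. Let $\mathcal E$ be the event that $M\le8\ell^{4-d}$ and that at least $N/3$ cells of $U_{1-v}$ are nonexceptional with height $2\mu$. By Chebyshev's inequality, $\mathbb P(\mathcal E)\to1$.

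On $\mathcal E$ we have $Z_p,Z_q=1+o(1)$. Each $\varphi_I$ and $\psi_I$ has squared $W$-norm at most $C\ell^{d-4}$, so
$$\|p_*\|_W^2+\|q_*\|_W^2+\|\rho R\|_W^2\le C\big(1+(N\mu^2+M)\ell^{d-4}\big)\le C .$$
The terms containing $e^{-n}$ tend to zero in $W$ and uniformly, since the derivatives of $1/R$ up to order two are polynomially bounded in $n$. Thus $(p,q)\in\mathcal F_0(L_0)$ on $\mathcal E$.

#### 5.1.2 The priors are indistinguishable

**Lemma 6.** The total variation distance between the laws of the data under $H_0$ and $H_1$ tends to zero.

*Proof.* Consider a Poisson process of intensity $2np_*$. Given the heights, its cell counts $Y_I$ are Poisson with means $au_I$, where $a=2n\ell^d\le1$. Let $N_0$ be the number of cells of height zero.

Given $Y=(Y_I)$, the law of the process depends neither on $v$ nor on the heights. Near each of its points, $q_*$ agrees with the fixed function $\varphi_{U_2}+\mu\sum_I\varphi_I$. Moreover, $Z_q$ is a fixed function of $N_0$.

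With probability $1-o(1)$ the process has at least $n$ points. Then $n$ of them, chosen at random, are i.i.d. from $p_*/\int p_*$, which is within $Ce^{-n}/\mu$ of $p$ in total variation. So the data can be simulated from $(Y,N_0)$, with error $o(1)$, by a rule that does not depend on $v$. It remains to compare the laws of $(Y,N_0)$.

Expanding the exponential and using Lemma 5,
$$\sum_{y\ge0}\Big|\int e^{-au}\frac{(au)^y}{y!}\,d(\alpha-\beta)(u)\Big|\le\sum_{y+t>K}\frac1{y!\,t!}=\sum_{j>K}\frac{2^j}{j!}\le n^{-3}$$
for large $n$. There are $O(n)$ independent cells, so the two laws of $Y$ are at distance $o(1)$.

Let $O_v$ count the cells of $U_v$ with $Y_I>0$. Under $H_v$, and given $Y$,
$$N_0\sim\mathrm{Bin}(N-O_{1-v},\pi),\qquad\pi=\frac{\beta\{0\}}{\int e^{-au}\,d\beta}\to\frac12 .$$
Under $H_0$, the counts $O_0$ and $O_1$ are independent binomials. Their success probabilities are at most $\mu+\theta\le2\mu$ and differ by at most $n^{-3}$. Hence $\mathbb E|O_0-O_1|\le2\sqrt{N\mu}+1$, and both counts are below $N/2$ with probability $1-o(1)$.

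By unimodality, the distance between $\mathrm{Bin}(j,\pi)$ and $\mathrm{Bin}(j+1,\pi)$ is at most the largest atom of the former, which is $O(j^{-1/2})$. The expected distance between the two conditional laws of $N_0$ is therefore $O(\sqrt\mu)+o(1)$. ∎

#### 5.1.3 From estimation to testing

Let $\omega=\sum_{I\subset U_0}\varphi_I$, which is a probability density. Suppose that $\mathcal E$ holds and that $\|\hat f-r\|_{2,p}^2\le\mu/200$.

Under $H_0$ we have $p\ge\mu\omega/2$ and $\|r-1\|_{2,\omega}=o(1)$. Hence
$$\|\hat f-1\|_{2,\omega}\le0.1+o(1).$$
Under $H_1$ we have $p\ge\mu\omega$ and $r=\frac12+o(1)$ on a set of $\omega$-measure at least $1/3$. Hence
$$\|\hat f-1\|_{2,\omega}\ge\frac1{2\sqrt3}-0.1-o(1)>0.18 .$$
Comparing this norm with $0.15$ therefore identifies the prior.

By Lemma 6, the two error probabilities of any test sum to at least $1-o(1)$. So under one of the priors, with probability at least $1/2-o(1)$, the event $\mathcal E$ holds and the squared error exceeds $\mu/200$. This proves Theorem 1(2). ∎

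### 5.2 Proof of Theorem 2

We return to the notation of Section 3.2, with $L\ge1$ and $n$ large. We write $X\lesssim Y$ if $X\le C(d,L)\Lambda^AY$ for an absolute constant $A$. There are $O(\Lambda^2)$ pairs $(i,j)$, so we may treat them one at a time and drop the indices.

#### 5.2.1 Basic estimates

Put $\tau=m^{-2}b^{-d}$. The definitions give
$$\epsilon\le\mu,\quad\mu^2\le\nu\le1,\quad b^2\sqrt\nu=\epsilon\mu,\quad b\le\ell\le c\le1,\quad\mu c^2\le\epsilon,\tag{2}$$
$$c^4\nu^{4/D}\le16\,\nu(\epsilon/\mu)^2,\qquad\nu c^D\ge(2^j\ell)^D\ge\Lambda^4\tau.\tag{3}$$

On a dyadic cube $I$ of side $a$ we use the Poincaré and Bramble–Hilbert inequalities
$$\|u-u_I\|_I\le Ca\|\nabla u\|_I,\qquad\|u-\Pi_au\|_I\le Ca^2\|\nabla^2u\|_I .$$
An affine function $w$ satisfies $\sup_Iw^2\le Ca^{-d}\|w\|_I^2$. For $d\le3$, the Sobolev embedding also gives
$$\sup_I|u-\Pi_au|^2\le Ca^{4-d}\|\nabla^2u\|_I^2.\tag{4}$$

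Let $\bar p$ equal $P(I)/|I|$ on each dyadic cube $I$ of side $b$, and write $G=G_j(Q)$. Then
$$\int_Qp\bar p\le G\le\int_Qp^2,\qquad\frac1m\sup_Q\bar p\le\sqrt{\tau G},\qquad\|\Pi_b(up)\|_Q^2\le C\int_Qu^2p\bar p.\tag{5}$$
The first statement holds because $\int_Qp\bar p=\|\bar p\|_Q^2$ and projections decrease norms. It implies the second. The third follows from the bound on $k_b$ and Cauchy–Schwarz.

The next two lemmas are proved in Appendix A.

**Lemma 7.** Let $Q$ be a dyadic cube of side $c\le1$. Suppose $0\le V\le L^2$ and $\int_QV\le\kappa|Q|$, where $\kappa\ge n^{-3}$. Then
$$\int_Qu^2V\lesssim\kappa\|u\|_Q^2+c^4\kappa^{4/D}\|\nabla^2u\|_Q^2 .$$
In particular, if $c=c_{ij}$ and $\kappa\ge\nu_{ij}/2$, then by (3)
$$\int_Qu^2V\lesssim\kappa\big(\|u\|_Q^2+(\epsilon/\mu_i)^2\|\nabla^2u\|_Q^2\big).\tag{6}$$

**Lemma 8.** With probability at least $1-1/n$, all pairs $(i,j)$ and all dyadic cubes $Q$ of side $c_{ij}$ satisfy
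$$|\hat G_j(Q)-G_j(Q)|\le\tfrac1{10}\big(G_j(Q)+\nu_{ij}|Q|\big).$$
The same holds for $\tilde G$.

From now on we condition on $\mathbf z_1,\mathbf z_2$ and assume the event of Lemma 8 for $\tilde G$. It gives
$$\text{active: }\ G\ge\tfrac9{11}\nu|Q|,\quad\tfrac79G\le\tilde G\le\tfrac{11}9G;\qquad\text{not active: }\ G\le2\nu|Q|.\tag{7}$$

For $Q\in\mathcal A_{ij}$ put
$$e_Q=\frac{S-r_QG}{\tilde G},\qquad\xi_Q=\frac{(\hat S-S)-r_Q(\hat G-G)}{\tilde G}.$$
Define a norm on $W$ by
$$\mathcal N(g)^2=\sum_{i,j}\sum_{Q\in\mathcal A_{ij}}\mu_i|Q|\,g_Q^2+\epsilon\|g\|_W^2 .$$

*Proof of Theorem 2.* On the event of Lemma 8 for $\hat G$, active cubes satisfy $\hat G\ge\frac79G\ge\tilde G/2$. Since $r$ is feasible in (1), the first-order optimality condition gives, for $g=\hat f-r$,
$$\tfrac12\mathcal N(g)^2\le\underbrace{\sum_{i,j,Q}\mu_i|Q|\,e_Qg_Q}_{\text{approximation error}}+\underbrace{\sum_{i,j,Q}\mu_i|Q|\,\xi_Qg_Q}_{\text{sampling error}}+L\sqrt\epsilon\,\mathcal N(g).$$
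Lemmas 10 and 11 below give $\mathcal N(g)\lesssim\sqrt\epsilon+\sum Z_{ij}$, with $\mathbb EZ_{ij}^2\lesssim\epsilon$. Lemma 9 gives $\|g\|_{2,p}\lesssim\mathcal N(g)$. The excluded events have total probability at most $2/n$, and the squared error never exceeds $4L^3$. Hence the risk is $\lesssim\epsilon$. ∎

#### 5.2.2 Comparison of norms

Let $A_i$ be the union of the cubes in $\bigcup_j\mathcal A_{ij}$. It contains every cube that is $(i,j)$-active for some $j$.

**Lemma 9.** For all $g\in W$, we have $\mu_i\|g\|_{A_i}^2\lesssim\mathcal N(g)^2$ and $\|g\|_{2,p}^2\lesssim\mathcal N(g)^2$.

*Proof.* The first claim follows from Poincaré's inequality and $\mu c^2\le\epsilon$.

For the second, put $A_{J+1}=\mathbb R^d$. Then $A_0$ and the sets $A_{i+1}\setminus A_i$, $0\le i\le J$, cover $\mathbb R^d$. On $A_0$ use $p\le L\mu_0$.

The set $A_{i+1}\setminus A_i$ is a union of cubes $Q$ of side $c_{i0}$, none of them $(i,0)$-active. By (7),
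$$P(Q)\le\sqrt{|Q|\,G_0(Q)}\le2\mu_i|Q| .$$
Apply (6) with $V=p$ and $\kappa=2\mu_i$, and sum over these cubes:
$$\int_{A_{i+1}\setminus A_i}g^2p\lesssim\mu_i\|g\|_{A_{i+1}}^2+\epsilon\|g\|_W^2 .$$
For $i<J$ conclude by the first claim. For $i=J$ use $\mu_J=\epsilon$. ∎

#### 5.2.3 Bound for the approximation error

**Lemma 10.** For all $g\in W$, $\ \sum_{Q\in\mathcal A_{ij}}\mu|Q|\,|e_Qg_Q|\lesssim\sqrt\epsilon\,\mathcal N(g)$.

*Proof.* Since $q=rp$, we have $S-r_QG=B_1+B_2$, where
$$B_1=\int_Q\Pi_b\big((r-r_Q)p\big)\,\Pi_bp,\qquad B_2=\int_Q(q-\Pi_bq)\,p .$$

For $B_1$, use Cauchy–Schwarz and (5), and then (6) with $V=p\bar p$ and $\kappa=G/|Q|$. This gives
$$\mu|Q|\frac{B_1^2}{G^2}\lesssim\mu\|r-r_Q\|_Q^2+\frac{\epsilon^2}\mu\|\nabla^2r\|_Q^2\lesssim\epsilon\|r\|_{W(Q)}^2 .$$
The cubes are disjoint, so another application of Cauchy–Schwarz bounds the contribution of $B_1$ as required.

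The term $B_2$ depends on the behavior of $p$ below the bandwidth, and this is where the rule defining $\mathcal A_{ij}$ is needed. Write $q-\Pi_{b_j}q=\sum_{s>j}\delta_s$, where $\delta_s=(\Pi_{b_s}-\Pi_{b_{s-1}})q$. Then
$$\|\delta_s\|\le Cb_s^2,\qquad\Big|\int_Q\delta_sp\Big|\le\|\delta_s\|_Q\,G_s(Q)^{1/2}.$$
Put $V_s=\sum_{Q\in\mathcal A_{ij}}\mathbf 1_Q\,G_s(Q)/|Q|$, so that $V_s\le L^2$. Active cubes have $\tilde G\ge\mu^2|Q|$. Therefore, by Cauchy–Schwarz and Jensen's inequality,
$$\sum_Q\frac{\mu|Q|}{\tilde G}|B_2\,g_Q|\le\frac C\mu\sum_{s>j}b_s^2\Big(\int g^2V_s\Big)^{1/2}.$$

Suppose $j<s\le i$. By the definition of $\mathcal A_{ij}$, the function $V_s$ is supported on cubes $Q'$ of side $c_{is}$ that are not $(i,s)$-active. On each of them,
$$\int_{Q'}V_s\le G_s(Q')\le2\nu_{is}|Q'| .$$
By (6), $\int g^2V_s\lesssim\nu_{is}\|g\|_W^2$. Since $b_s^2\sqrt{\nu_{is}}=\epsilon\mu$, the term with index $s$ is $\lesssim\epsilon\|g\|_W$.

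For $s>i$, use $V_s\le L^2$ and $b_s^2/\mu=4^{i-s}\epsilon$. The whole sum is thus $\lesssim\epsilon\|g\|_W\le\sqrt\epsilon\,\mathcal N(g)$. ∎

#### 5.2.4 Bound for the sampling error

**Lemma 11.** Let $\xi=\sum_{Q\in\mathcal A_{ij}}\xi_Q\mathbf 1_Q$ and
$$Z_{ij}=\sup_{\mathcal N(g)\le1}\ \mu\Big|\int\xi g\Big| .$$
Then $\mathbb EZ_{ij}^2\lesssim\epsilon$, the expectation being over $\mathbf z_3,\mathbf z_4$.

*Proof.* For symmetric $H$, the variance of $m^{-2}\sum_{x\in\mathbf z_3,\,y\in\mathbf z_4}H(x,y)$ is at most
$$\frac2m\,\mathbb E\big(\mathbb E[H\mid x]\big)^2+\frac1{m^2}\,\mathbb EH^2 .$$
The cubes are disjoint. So for any real numbers $a_Q$,
$$\mathbb E\Big(\sum_Qa_Q\xi_Q\Big)^2\le C\sum_Q\frac{a_Q^2}{G^2}\Big[\frac1m\int_Qq^2p+\frac{r_Q^2}m\int_Q(\Pi_bp)^2p+r_Q^2\,\tau G\Big].$$

By (5), a function $w$ in the range of $\Pi_b$ satisfies $m^{-1}\int_Qw^2p\le C\sqrt{\tau G}\,\|w\|_Q^2$. We apply this to $\Pi_bp$ and to $\Pi_bq=\Pi_b(rp)$. We also have
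$$\frac1m\int_Q(q-\Pi_bq)^2p\le C\sqrt{\tau G}\;b^4\|\nabla^2q\|_Q^2 .$$
For $d\le3$ this follows from (4) and (5). For $d\ge4$ use $p\le L$ and $1/m\le\sqrt{2\tau G}$, which holds because $G\ge b^d/2$ by (3) and (7).

Put
$$\sigma_Q^2=r_Q^2+\frac1G\int_Qr^2p\bar p+\frac{b^4}G\|\nabla^2q\|_Q^2 .$$
By (3) and (7), $\tau/G\le c^{D-d}$. Combining these bounds and applying them coordinatewise, any vectors $v_Q$ in a Hilbert space satisfy
$$\mathbb E\Big\|\sum_Q\xi_Qv_Q\Big\|^2\le C\,c^{(D-d)/2}\sum_Q\sigma_Q^2\|v_Q\|^2.\tag{8}$$
By (6) and $b^4/\nu\le(\epsilon/\mu)^2\le1$, we also have $\sum_Q|Q|\sigma_Q^2\lesssim1$.

*Case $d\ge4$.* Apply Lemma 7 with $V=\mathbf 1_Q$ on the unit cube containing $Q$. It gives $\|g\|_Q^2\lesssim c^4\|g\|_W^2$, so the functional $g\mapsto\int_Qg$ on $W$ has squared norm $\lesssim c^{d+4}$. By (8), the functional $g\mapsto\mu\int\xi g$ has expected squared norm $\lesssim\mu^2c^4\le\epsilon^2$. Since $\|g\|_W\le\mathcal N(g)/\sqrt\epsilon$, the claim follows.

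*Case $d\le3$.* Here $\mu c^2=\epsilon$. Choose a dyadic $h\in[\sqrt c,2\sqrt c)$ and split $g=(g-\Pi_hg)+\Pi_hg$.

By (4), the functional $g\mapsto\int_Q(g-\Pi_hg)$ has squared norm at most $Cc^{2d}h^{4-d}$. By (8), the functional $g\mapsto\mu\int\xi(g-\Pi_hg)$ again has expected squared norm $\lesssim\mu^2c^4=\epsilon^2$.

For the remaining part, let $U$ be the union of the cubes in $\mathcal A_{ij}$. Let $\mathcal P$ be the orthogonal projection onto the functions $\mathbf 1_Uw$, with $w$ in the range of $\Pi_h$. For each dyadic cube $B$ of side $h$, Bessel's inequality gives
$$\sum_{Q\subset B}\|\mathcal P\mathbf 1_Q\|^2\le(d+1)c^d .$$
For the cubes $Q\subset B$ in $\mathcal A_{ij}$, (4) gives
$$\sigma_Q^2\le2\sup_Br^2+2c^{4-d}\|\nabla^2q\|_B^2\le Ch^{-d}\big(\|r\|_{W(B)}^2+\|q\|_{W(B)}^2\big).$$
Hence by (8),
$$\mu\,\mathbb E\|\mathcal P\xi\|^2\le C\mu\,c^{(4-d)/2}(c/h)^d\le C\epsilon .$$
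Finally, $|\int\xi\,\Pi_hg|\le\|\mathcal P\xi\|\,\|\Pi_hg\|_U$, and Lemma 9 gives
$$\sqrt\mu\,\|\Pi_hg\|_U\le\sqrt\mu\,\|g\|_U+C\sqrt\mu\,h^2\|g\|_W\lesssim\mathcal N(g).\qquad∎$$

## Appendix A. Proofs for Lemmas 7 and 8

*Proof of Lemma 7.* If $w$ is affine on the dyadic subcubes of $Q$ of side $a$, then
$$\int_Qw^2V\le C\min\{L^2,\kappa(c/a)^d\}\,\|w\|_Q^2 .$$
Write $u=\Pi_cu+\sum_{a<c}(\Pi_a-\Pi_{2a})u$, summing over dyadic $a$. The first term has squared $L_2(V)$ norm at most $C\kappa\|u\|_Q^2$. The term of scale $a$ has $L_2(V)$ norm at most
$$Ca^2\min\{1,\kappa(c/a)^d\}^{1/2}\|\nabla^2u\|_Q\le C\min\{a^2,\,c^2\kappa^{2/D}\}\,\|\nabla^2u\|_Q,$$
where we used $\min(1,x)\le x^{4/D}$ and $d\le D$. These minima sum to at most $C\Lambda c^2\kappa^{2/D}$. ∎

*Proof of Lemma 8.* Fix $(i,j)$ and $Q$, and put $T=G+\nu|Q|$. By (3), $\tau\le\Lambda^{-4}T$. Call an event *negligible* if its probability is at most $Ce^{-\Lambda^2/C}$.

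Suppose a function $F$ satisfies $\sup|F|\le Cm\Lambda^{-2}T$ and $\int|F|p\le CT$. By Bernstein's inequality, its average over $m$ sample points is within $T/20$ of its mean outside a negligible event. By (5), this applies to $\mathbf 1_Q\bar p$ and to $\mathbf 1_Q\Pi_bp$, averaged over $\mathbf z_3$.

The cube $Q$ contains at most $\ell^{-2d}\le n^2$ cubes $I$ of side $b$. By Bernstein's inequality again, outside a negligible event each contains at most $2mP(I)+\Lambda^2$ points of $\mathbf z_3$. On these events the function
$$F(y)=\frac{\mathbf 1_Q(y)}m\sum_{x\in\mathbf z_3}k_b(x,y)$$
satisfies
$$\frac{\sup|F|}m\le C\big(\sqrt{\tau G}+\Lambda^2\tau\big)\le C\Lambda^{-2}T,\qquad\int|F|p\le CT,\qquad\Big|\int Fp-G\Big|\le\frac T{20}.$$
Its average over $\mathbf z_4$ is $\hat G$. So $|\hat G-G|\le T/10$ outside a negligible event. Take a union bound over the at most $n^4$ cubes with $P(Q)\ge n^{-4}$.

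With probability at least $1-n^{-2}$, none of the other cubes contains two sample points. For them $\hat G=0$, while $G\le Ln^{-4}\le\nu|Q|/10$. A union bound over $(i,j)$ completes the proof. ∎

## Appendix B. Proofs for known $q$

*Proof of Theorem 1(1).* Take $\rho$ and $U_0$ from Section 5.1, and fix $q=\rho^2/\int\rho^2$. Divide $U_0$ into cells of side $h=1/\lceil n^{1/(d+4)}\rceil$. Let $\chi\ne0$ be smooth, with integral zero and compact support in the open unit cube. For signs $\zeta_I$ and a small constant $\kappa$, put
$$p_\zeta=\frac\rho{\int\rho}\Big(1+\kappa h^2\sum_I\zeta_I\chi_I\Big).$$
Since $\int\rho/\int\rho^2\le4/3$, these pairs lie in $\mathcal F_0(L_0)$. Also $p_\zeta$ is bounded below on $U_0$.

Changing one sign changes the density by $\chi^2$-divergence at most $C\kappa^2/n$. For small $\kappa$, the two laws of the sample are therefore within total variation $1/2$. On the affected cell, the two ratios are at squared $L_2$ distance at least $\kappa^2h^{d+4}/C$. With uniformly random signs, every estimator thus has expected squared error of order at least $h^{d+4}$ on each cell. Summing over the $h^{-d}$ cells, as in Assouad's lemma, proves the claim. ∎

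*Proof of Proposition 3.* We use a piecewise affine version of the least-squares fit in [2, 6]. Take a dyadic $h\asymp(\Lambda/n)^{1/(d+4)}$ and $\lambda=C_1\Lambda/(nh^d)$. On each dyadic cube $B$ of side $h$, let $\phi$ be the vector of a Lebesgue-orthonormal basis of affine functions, so that $|\phi|^2\le Ch^{-d}$. Let $M=\int_B\phi\phi^\top p$, and let $\hat M$ be its empirical version. Estimate $r$ on $B$ by $\phi^\top\hat\theta$, where
$$\hat\theta=(\hat M+\lambda)^{-1}\int_B\phi q .$$

The inequality $\hat M+\lambda\succeq(M+\lambda)/2$ is automatic when $M\preceq\lambda$, which leaves at most $n$ cubes. On those, the entries of $(M+\lambda)^{-1/2}\hat M(M+\lambda)^{-1/2}$ are averages of variables whose size and variance are at most $C/(\lambda h^d)$. For large $C_1$, Bernstein's inequality gives the matrix inequality on all cubes with probability at least $1-n^{-3}$. Off this event the squared error is at most $C\lambda^{-2}\le Cn^2$.

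Let $\theta=\int_B\phi r$. On the event,
$$|M^{1/2}(\hat\theta-\theta)|\le2\,\Big|(M+\lambda)^{-1/2}\Big(\int_B\phi\,(r-\Pi_hr)\,p-\lambda\theta-(\hat M-M)\theta\Big)\Big| .$$
After multiplication by $(M+\lambda)^{-1/2}$, the three terms have expected squared norms at most
$$\int_B(r-\Pi_hr)^2p,\qquad\lambda|\theta|^2,\qquad\frac{C|\theta|^2}{nh^d},$$
respectively. Summing over $B$ and adding $\|r-\Pi_hr\|_{2,p}^2$ bounds the risk by $C(h^4+\lambda)$. ∎
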